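# Adding Numbers Without Adding

Claude

*Autonomous unpublished manuscript*

## Abstract

Summing short integers is the inner loop of many quantized algorithms. To avoid overflow, the MADDNESS matrix multiplication algorithm replaces additions with a tree of rounded averaging instructions, whose error on the mean of $n$ numbers grows like $\log n$. We ask whether another arrangement of these instructions does better, and we determine the cost of every level of accuracy. A linear number of instructions brings the error within any fixed $\varepsilon$ of the best possible, while correct rounding takes $\Theta(n\log n)$. The lower bound allows unrestricted reuse of intermediate values and holds for every set of two-operand integer instructions that never amplify a perturbation. For monotone instructions, it holds on $O(\log n)$-bit words and shows that $\log\log n-O(1)$ guard bits are necessary and sufficient for linear cost. When every average rounds up, as in MADDNESS, we prove that the bias is at least a quarter of the entropy of the weights. The tree therefore has exactly the least possible bias, although its worst-case error is asymptotically twice the optimum.

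## 1 Introduction

Low-precision arithmetic is fast because many short integers fit in one register. Addition works against this, since a sum needs more bits than its terms. Rounded averages need no extra bits, and common processors provide them as single instructions. They have been used for image filtering (Adams & Sharlet, 2022) and for the aggregation step of MADDNESS (Blalock & Guttag, 2021).

MADDNESS estimates the mean of $n$ table entries with a balanced tree of $n-1$ round-up averages. Blalock and Guttag show that the result is too large by $\frac14\log n$ on average, and they subtract this bias. The worst case is not repaired by the subtraction. For example, let $x_i$ be the number of ones in the binary expansion of $i$, for $0\le i<n$. The mean is $\frac12\log n$, but the tree returns $\log n$. On the all-zero input it makes no error, so no constant correction suits both inputs.

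A tree is only one way to arrange these instructions. A program could use a value many times, round in both directions, or feed a rough estimate of the mean back into a second pass. This raises the question we study: *how accurately can one add without adding, and how many instructions does each level of accuracy cost?*

Table 1 gives the answer. Accuracy is measured by the *spread*, the width of the range of errors. Correct rounding has spread essentially 1.

| Instructions | Budget | Least possible spread |
|---|---|---|
| Round-up averages | $(1+o(1))n$, or unlimited | $(\frac14+o(1))\log n$ |
| Both averages | $n-1+r$, for $0\le r\le n$ | $\frac12\log\frac{n}{r+1}+O(1)$ |
| Both averages | $\Theta(n\log\frac1\varepsilon)$, for $\frac1n\le\varepsilon\le\frac12$ | $1+\varepsilon$ |
| Both averages | $\Theta(n\log n)$ | correct rounding |

**Table 1.** The cost of computing the mean of $n$ integers. The MADDNESS tree has spread $\frac12\log n$.

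We make three contributions:

- A tight $\Omega(n\log n)$ lower bound for the correctly rounded mean. It covers all instructions that do not amplify perturbations, and it extends to approximate rounding and to guard bits.
- Circuits and lower bounds that match across the range of budgets, together with an unbiased, correctly rounded circuit for every dyadic filter kernel.
- An entropy bound on the bias of round-up circuits, which the MADDNESS tree meets with equality.

### 1.1 Problem Formulation

A *circuit* has $n$ input nodes and $s$ gates, and we call $s$ its *size*. Each gate applies an integer operation to two earlier nodes, its *operands*, which may coincide. A node may be used any number of times. One node $f$ is the output. An *averaging circuit* uses only

$$\operatorname{up}(a,b)=\left\lceil \tfrac{a+b}{2}\right\rceil,\qquad \operatorname{down}(a,b)=\left\lfloor \tfrac{a+b}{2}\right\rfloor .$$

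A *round-up circuit* uses only $\operatorname{up}$. Such circuits never overflow. On hardware that has only $\operatorname{up}$, one obtains $\operatorname{down}$ by complementing the operands and the result.

Write $S(x)=\sum_i x_i$ and $\bar x=S(x)/n$. The *error* is $f(x)-\bar x$. The *spread* is the supremum of the error minus its infimum, taken over $\mathbb Z^n$ unless stated otherwise. Half the spread is the worst-case error after the best constant correction. A circuit *rounds correctly* if its error never exceeds $\frac12$ in absolute value.

Our main lower bound allows more general gates. An operation $\varphi$ on an interval of integers is *nonexpansive* if

$$|\varphi(a,b)-\varphi(a',b')|\le\max\{|a-a'|,|b-b'|\},$$

and *monotone* if it is nondecreasing in both arguments. Rounded weighted averages, minimum, maximum, right shifts, constants and saturating addition of a constant have both properties. Complement and halving subtraction are nonexpansive but not monotone. Ordinary addition is not nonexpansive.

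A circuit has $\gamma$ *guard bits* if its input nodes hold $2^\gamma x_i$. Its output is still compared with $\bar x$. By default $\gamma=0$.

Throughout, $\log$ has base two. We write $\mathbf 1_A$ for the indicator vector of a set $A$, $\mathbf 1_i$ for the $i$th unit vector, and $\mathbf 1$ for the all-ones vector. Except in Theorem 4.2, $n\ge2$ is a power of two.

## 2 Related Work

Our question lies between fixed-point arithmetic, distributed counting and circuit complexity. We describe only the closest work, and defer the one construction that we import to Section 3.

### 2.1 Averaging and Balancing

Adams & Sharlet (2022) find short sequences of round-up and round-down averages that apply a number of small filter kernels without bias. We consider arbitrary kernels and the growth of cost with $n$, and we make no attempt to shorten their sequences.

Computing both averages of a pair gives the *balancer* of Aspnes et al. (1994). Their counting networks round the mean correctly, and single-output versions are known as threshold networks (see also Busch et al., 2002). Averaging circuits are also special cases of the abelian networks of Holroyd et al. (2019), who characterize the functions that such networks compute. The periodicity in Section 3 is an instance of their observations.

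### 2.2 Lower Bounds for Counting

Classical $\Omega(n\log n)$ bounds for related tasks either forbid the duplication of values, as for selection by comparator networks (Alekseev, 1969), or require many outputs, as for monotone merging (Pippenger & Valiant, 1976). Our circuits may duplicate values and have one output. Some restriction on the gates is needed, since Boolean circuits can count with linear size (Muller & Preparata, 1975) and monotone real circuits (Pudlák, 1997) can simply add.

Closest in spirit is the theorem of Lecomte et al. (2022) that computing majority from functions of $k$ variables incurs an overhead of $\log k$. Like them, we isolate variables that do not interact. Our intermediate values, however, may depend on all of the inputs. We know of no earlier superlinear lower bound for averaging circuits.

## 3 Background - Weights and Counting Networks

**Weights.** In an averaging circuit, assign the weight vector $\mathbf 1_i$ to input $i$, and assign $w_g=(w_a+w_b)/2$ to a gate $g$ with operands $a,b$. Each $w_g$ is a probability vector. Two facts follow by induction.

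First, adding 1 to any subset of the inputs raises each node by 0 or 1, and adding a constant to all inputs adds it to every node.

Second, in a circuit of depth $d$,

$$g(x+2^dz)=g(x)+2^d\,w_g\cdot z\qquad(z\in\mathbb Z^n).$$

Indeed, each operand has depth less than $d$, so it changes by an even number. Thus $g(x)-w_g\cdot x$ and the parity of each operand sum are periodic. The *bias* of $g$ is the average of $g(x)-w_g\cdot x$ over a period. The spread of the circuit is finite exactly when $w_f$ is uniform.

**Trees.** Call a gate *odd* at $x$ if the sum of its operands is odd. Each level of a balanced round-up tree raises the mean of the current values by half the fraction of its gates that are odd. The error of a tree of height $h$ therefore lies in $[0,h/2]$.

**Counting networks.** We use the following result of Klugerman & Plaxton (1992): for each power of two $k$, there is a counting network of width $k$ and depth $O(\log k)$. In our terms, there is an averaging circuit of size $O(k\log k)$ that takes $k$ integers with sum $S$ and computes all of

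$$y_j=\left\lfloor\frac{S+j}{k}\right\rfloor,\qquad j=0,\dots,k-1. \tag{1}$$

Counting networks are defined for nonnegative inputs, and translation extends (1) to all integers. The output $y_{k/2}$ is the correctly rounded mean.

## 4 Our Method

A tree halves its list of values at each level, and each halving can move the mean by $\frac12$. We use more accurate halvings as the list gets shorter, when they become cheap. Section 4.4 shows that nothing does substantially better.

### 4.1 Halving a List

Apply a counting network to $k$ values and keep the $y_j$ with $j$ even. By Hermite's identity, their sum is

$$\sum_{j=0}^{k/2-1}\left\lfloor\frac{\lfloor S/2\rfloor+j}{k/2}\right\rfloor=\lfloor S/2\rfloor .$$

This halves the list and lowers its mean by at most $1/k$.

> **Algorithm 1.** Input: a list of $n$ integers and $0<\varepsilon\le\frac12$.
> 1. Set $N\leftarrow n$, and let $k$ be the least power of two that is at least $2/\varepsilon$.
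> 2. While $N>k$: split the list into groups of $k$, halve each group as above, and set $N\leftarrow N/2$ and $k\leftarrow2k$.
> 3. Return the output $y_{N/2}$ of a counting network of width $N$.

Step 2 lowers the mean by at most $\frac\varepsilon2+\frac\varepsilon4+\dots\le\varepsilon$. The error therefore lies in $[-\frac12-\varepsilon,\frac12]$. The size is $O\big(\sum_{t\ge0}2^{-t}n\,(t+\log\frac1\varepsilon)\big)=O(n\log\frac1\varepsilon)$.

### 4.2 Using Spare Instructions or Spare Bits

Let $cn$ bound the size of Algorithm 1 at $\varepsilon=\frac12$, where $c\ge1$. Suppose that we may use $n-1+r$ gates, with $2c\le r\le n$. Let $N$ be the largest power of two with $cN\le r$. Reduce the inputs to $N$ values using trees, and then run Algorithm 1. This takes at most $n-N+r$ gates and has spread at most

$$\tfrac12\log\tfrac nN+\tfrac32=\tfrac12\log\tfrac n{r+1}+O(1).$$

For $r<2c$, the plain tree satisfies the same bound.

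Suppose instead that we have $\gamma$ guard bits, with $1\le\gamma\le\log n$. The first $\gamma$ levels of a tree are now exact, and they produce $N=n/2^\gamma$ block sums. A counting network gives $v=\lfloor S(x)/N\rfloor$. One rounding right shift then gives

$$\left\lfloor (v+2^{\gamma-1})/2^\gamma\right\rfloor=\left\lfloor\bar x+\tfrac12\right\rfloor .$$

The size is $O(n+2^{-\gamma}n\log n)$.

### 4.3 Breaking Ties Without Bias

Consider a kernel of positive integers $k_1,\dots,k_d$ with sum $n$, where $d\ge2$. After cancelling common factors and reordering, we may assume that $k_2$ is odd. Let $S=\sum_i k_ix_i$.

A counting network applied to $k_i$ copies of each $x_i$ gives $v=\lfloor S/n+\frac12\rfloor$. This is biased because it rounds ties up. Rounding ties to even is impossible, since averaging circuits commute with translation. As in the small circuits of Adams and Sharlet, we let an intermediate parity determine the direction.

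Let $u=\operatorname{up}(x_1,v)$, so that $2u=x_1+v+\xi$ with $\xi\in\{0,1\}$. List $k_i$ copies of each $x_i$ and $n$ copies of $v$. Replace one copy of $x_1$ and one copy of $v$ by two copies of $u$. These $2n$ values sum to $S+nv+\xi$. Return the output $y_{n/2-1}$ of a counting network of width $2n$.

Writing $S=nv+\rho$ with $-n/2\le\rho<n/2$, the result is

$$v+\left\lfloor\frac{\rho+\xi+n/2-1}{2n}\right\rfloor .$$

This equals $v-1$ if $\rho=-n/2$ and $\xi=0$, and equals $v$ otherwise. Only ties are affected, so the rounding is correct.

Because $k_2$ is odd, $\rho$ is uniform on its $n$ values over a period. Hence $v$ has bias $\frac1{2n}$. Adding $n$ to $x_2$ preserves $\rho$ and flips $\xi$, so we subtract 1 with probability exactly $\frac1{2n}$. We conclude that *every dyadic kernel with denominator $n$ has an unbiased, correctly rounded averaging circuit of size $O(n\log n)$.*

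### 4.4 Theoretical Guarantees

Our first theorem gives the tradeoff between size and accuracy. We take $1/0=\infty$.

**Theorem 4.1 (Size versus Spread).**

(a) *For each integer $0\le r\le n$, the least spread of an averaging circuit with at most $n-1+r$ gates is $\frac12\log\frac n{r+1}+O(1)$.*

(b) *For $0\le\varepsilon\le\frac12$, the least size of an averaging circuit with spread at most $1+\varepsilon$ is $\Theta(n\log\min\{n,1/\varepsilon\})$. In particular, correct rounding takes $\Theta(n\log n)$ gates.*

The upper bounds were proved in Sections 3, 4.1 and 4.2. Appendix B proves the lower bound in (a). The lower bound in (b) follows from the trivial bound $n-1$ when $\min\{n,1/\varepsilon\}$ is bounded, and otherwise from our main result.

**Theorem 4.2 (Lower Bound for Nonexpansive Gates).** *There is an absolute constant $K_0$ with the following property. Let $n,M$ be positive integers and let $\varepsilon\ge0$. Suppose that $K=\min\{n,M,1/\varepsilon\}\ge K_0$ and $2^\gamma\le\log K$.*

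(a) *Every circuit of monotone nonexpansive gates with $\gamma$ guard bits and spread at most $1+\varepsilon$ on $\{0,\dots,M-1\}^n$ has size at least*

$$\frac{n\log K}{30\cdot2^\gamma}.$$

(b) *Suppose that $\gamma=0$, the gates are defined on $\mathbb Z^2$, and the spread on $\mathbb Z^n$ is at most $1+\varepsilon$. Then the same bound holds without monotonicity.*

The proof, in Appendix A, follows the effect of adding 1 to a single coordinate of a random input. No node can respond often to many different coordinates. In a small circuit, most increments therefore die out near their source. Many of them can be applied together without interacting, which moves the mean across a rounding boundary while the output stays fixed.

Taking $M=n$ and $\varepsilon=0$, and combining with Section 4.2 and the trivial bound, gives the following.

**Corollary 4.3 (Guard Bits).** *With $0\le\gamma\le\log n$ guard bits, the least size of a correctly rounding circuit of monotone nonexpansive gates is $\Theta(n+2^{-\gamma}n\log n)$. Linear size is possible if and only if $\gamma\ge\log\log n-O(1)$.*

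Finally, we consider the instruction that MADDNESS uses. Let $H(w)=-\sum_iw_i\log w_i$.

**Theorem 4.4 (Round-Up Circuits).**

(a) *Every round-up circuit with weight vector $w$ has bias at least $H(w)/4$. The balanced tree attains equality.*

(b) *Every round-up circuit has spread at least $\frac14\log n$. There is one of size $(1+o(1))n$ with spread $\frac14\log n+O(\log n/\log\log n)$.*

Appendix C contains the proof.

## 5 How Good Is the MADDNESS Tree?

MADDNESS sums $C$ table entries by averaging blocks of $U$ entries and then adding the block averages exactly. If the circuit for a block has spread $\Delta$, the worst-case error of the sum after the best constant correction is $C\Delta/2$. For comparison, rounding the table entries to integers can already cost $C/2$.

**Bias.** By Theorem 4.4(a), the correction $\frac C4\log U$ derived by Blalock and Guttag is the smallest possible for their instruction. No additional round-up gates can reduce it, however they are wired.

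**Worst case.** The tree's corrected error is $\frac C4\log U$. By Theorem 4.4(b), a vanishing fraction of extra round-up gates asymptotically halves this, and no number of them does better.

**Both directions.** With round-down gates, $1+\delta$ times as many instructions give an error of $\frac C4\log\frac1\delta+O(C)$ for fixed $0<\delta\le1$, uniformly in $U$. By Theorem 4.1(a), this is optimal up to the $O(C)$ term once $U\ge1/\delta$. The error of aggregation can thus be kept comparable to that of the tables, at any block size.

## 6 Discussion and Conclusion

Our results concern instruction counts, and we report no timings. The constants in the logarithmic-depth counting networks, in the construction of Appendix C, and in $K_0$ are large. Using the simple bitonic network of Aspnes et al. in Algorithm 1 gives size $O(n\log^2\frac1\varepsilon)$. We do not claim a speedup at the block size $U=16$ used by MADDNESS.

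The averaging circuits that we construct work at every word length. The lower bounds differ in this respect. Theorem 4.2(a) gives $\Omega(n\log n)$ on words of $\log n$ bits, but only a linear bound on words of fixed length. In particular, it says nothing about monotone Boolean circuits for majority. The remaining lower bounds concern circuits on all of $\mathbb Z^n$, although Theorem 4.4(a) applies unchanged to uniformly random words whose length is at least the depth of the circuit. We leave open whether Theorem 4.2(b) holds on $O(\log n)$-bit words.

The logarithmic error of an averaging tree can be removed with linearly many instructions, provided that one can round in both directions. Going from nearly correct to correct rounding costs a further factor of $\log n$, and no instruction that avoids amplifying perturbations can save that factor.

## A Proof of the Lower Bound for Nonexpansive Gates

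In this section we prove Theorem 4.2. We first bound how often a node can respond to increments, then how often an increment travels far, and then how often two increments interact.

### A.1 Monotone Gates

Let $Q=2^\gamma$. If $\varphi$ is monotone and nonexpansive, then

$$\varphi(a',b')\le\varphi(\max\{a,a'\},\max\{b,b'\})\le\varphi(a,b)+\max\{0,a'-a,b'-b\}.$$

Hence, for each gate $g$ with operands $a,b$ and all input vectors $x,y$,

$$g(y)-g(x)\le\max\{0,\ a(y)-a(x),\ b(y)-b(x)\}. \tag{2}$$

We use nothing about the gates except (2) and the integrality of their values. Inequality (2) implies that a gate can increase only if an operand increases, and that it is unchanged if its operands are unchanged. By induction, every node is nondecreasing in $x$ and satisfies $g(x+\mathbf 1_A)\le g(x)+Q$ for every set $A$.

Set

$$m=\lfloor K^{1/5}\rfloor,\qquad\eta=eQ/m .$$

By taking $K_0$ large, we may assume that $m$ is large and $\eta<1$. Fix an integer vector $z$, to be chosen below, with $z+\{0,\dots,m+1\}^n\subseteq\{0,\dots,M-1\}^n$. Draw $x$ uniformly from $X=z+\{1,\dots,m\}^n$.

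Say that index $i$ *moves* node $g$ at $x$ if $g(x+\mathbf 1_i)>g(x)$. Let $p(g,i)$ be the probability of this event.

**Lemma A.1 (Response Budget).** *For every node $g$ and every set $A$ of at most $m$ indices, $\sum_{i\in A}p(g,i)\le eQ$.*

*Proof.* Write $A=\{i_1,\dots,i_k\}$ and $A_j=\{i_1,\dots,i_j\}$. Enlarge $X$ to $X'$ by also allowing the value $z_i$ in each coordinate $i\in A$. Then $|X'|=(1+1/m)^k|X|\le e|X|$.

For $x'\in X'$, the integers $g(x'+\mathbf 1_{A_j})$, $0\le j\le k$, are nondecreasing and rise by at most $Q$ in total. This sequence therefore has at most $Q$ strict increases. If $i_j$ moves $g$ at $x\in X$, then the sequence for $x'=x-\mathbf 1_{A_{j-1}}\in X'$ increases at step $j$. The map $(x,j)\mapsto(x',j)$ is injective, so $|X|\sum_{i\in A}p(g,i)\le Q|X'|$. ∎

Call $i$ *heavy* at $g$ if $p(g,i)>\eta$. If $m$ indices were heavy at $g$, they would violate Lemma A.1. So fewer than $m$ are heavy at $g$, and

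$$\sum_{i\text{ heavy at }g}p(g,i)\le eQ. \tag{3}$$

Say that $i$ *escapes* at $x$ if it moves some node at which it is not heavy.

**Lemma A.2 (Few Increments Escape).** *The expected number of indices that escape is at most $2Qs/\ln(1/\eta)$.*

*Proof.* Let $\tilde p(g,i)=\max\{p(g,i),\eta\}$. Suppose that $i$ escapes. A moved gate has a moved operand, so there is a path of moved nodes from input $i$ to a node at which $i$ is not heavy. Stop the path at the first such node.

The value of $\tilde p(\cdot,i)$ is 1 at the start of this path and $\eta$ at its end. Telescoping its logarithm and writing $\ln_+=\max\{\ln,0\}$ gives

$$\mathbb 1[i\text{ escapes}]\,\ln\frac1\eta\ \le\sum_{\substack{\text{wires }a\to g\\ i\text{ heavy at }a}}\mathbb 1[i\text{ moves }g]\,\ln_+\frac{p(a,i)}{\tilde p(g,i)} .$$

For $c,t>0$ we have $t\ln_+(c/t)\le c/e$. Since $p(g,i)\le\tilde p(g,i)$, each summand has expectation at most $p(a,i)/e$. Now sum over $i$. By (3), each of the $2s$ wires contributes at most $Q$. ∎

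Call $i$ *quiet* at $x$ if it does not escape and is not heavy at the output. A quiet index does not move the output. Two distinct quiet indices *conflict* at $x$ if there is a gate such that each of them moves at least one of its operands.

**Lemma A.3 (Few Increments Interact).** *The expected number of conflicting pairs is at most $2eQms$. If $A$ is a nonempty set of quiet indices at $x$, no two of which conflict, then $f(x+\mathbf 1_A)=f(x)$.*

*Proof.* Let $N_g$ count the quiet indices that move an operand of $g$. Each of them is heavy at that operand. Thus $N_g\le2m$ always, and $\mathbb E N_g\le2eQ$ by (3). It follows that $\mathbb E\binom{N_g}2\le2eQm$. Summing over the gates proves the first claim.

For the second, we show by induction that every node satisfies

$$g(x+\mathbf 1_A)=\max_{i\in A}g(x+\mathbf 1_i).$$

This is clear for inputs. For a gate $g$, choose $i\in A$ such that no other member of $A$ moves an operand of $g$. By the inductive hypothesis, both operands take the same values at $x+\mathbf 1_A$ as at $x+\mathbf 1_i$. Hence so does $g$, and this value is the maximum because $g$ is nondecreasing. Finally, no member of $A$ moves $f$. ∎

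*Proof of Theorem 4.2(a).* Let the error lie in $[\alpha,\alpha+1+\varepsilon]$. Choose an integer $v$ with $M/2\le v-\alpha<M/2+1$, and put $\tau=n(v-\alpha)$. Since $f$ is integer valued,

$$S(y)>\tau\ \Rightarrow\ f(y)>v,\qquad S(y)<\tau-\varepsilon n\ \Rightarrow\ f(y)\le v. \tag{4}$$

Choose $z$ with entries that differ by at most 1, such that

$$\tau-\varepsilon n-m\sqrt n-2\ \le\ \mathbb E\,S(x)\ <\ \tau-\varepsilon n-m\sqrt n-1 .$$

Its entries lie within $m+4$ of $M/2$. Since $M\ge m^5$, the required box lies in the domain.

Suppose for a contradiction that $s\le n\ln(1/\eta)/(4Q)$. Consider three bad events.

1. More than $3n/4$ indices escape. By Lemma A.2 and Markov's inequality, this has probability at most $2/3$.
2. More than $14nm\ln m$ pairs conflict. By Lemma A.3 and Markov's inequality, this has probability at most $e/28<1/10$.
3. $|S(x)-\mathbb E\,S(x)|>m\sqrt n$. The variance of $S(x)$ is less than $nm^2/12$, so this has probability at most $1/12$.

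These probabilities sum to less than 1. Fix an $x$ at which none of the events occurs. At least $n/4-m\ge n/5$ indices are quiet at $x$.

By Turán's theorem, a graph with $V$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$. We thus obtain a conflict-free set $A$ of quiet indices with

$$|A|\ge\frac n{5+700\,m\ln m}>5nm^{-3/2}\ge\varepsilon n+2m\sqrt n+2 .$$

The strict inequality holds because $m$ is large. The last inequality uses $n\ge m^5$ and $\varepsilon\le m^{-5}$.

By the choice of $z$ and $x$,

$$\tau-\varepsilon n-2m\sqrt n-2\le S(x)<\tau-\varepsilon n .$$

So $S(x+\mathbf 1_A)>\tau$, and (4) gives $f(x)\le v<f(x+\mathbf 1_A)$. This contradicts Lemma A.3.

We conclude that $s>n\ln(1/\eta)/(4Q)$. Since $Q\le\log K$, we have $\ln(1/\eta)\ge(\frac15-o(1))\ln K$ as $K\to\infty$. The theorem follows because $(\ln2)/20>1/30$. ∎

### A.2 Removing Monotonicity

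We pass to a limit along the direction $\mathbf 1$, as in the definition of a Busemann function. The nodes that survive turn out to satisfy (2).

*Proof of Theorem 4.2(b).* Every node is 1-Lipschitz in the maximum norm. For a sign $\sigma\in\{\pm1\}$, the integers

$$\sigma g(x+t\mathbf 1)-t,\qquad t=0,1,2,\dots,$$

are therefore nonincreasing. They either stabilize or tend to $-\infty$. By the Lipschitz property, which case occurs does not depend on $x$. The sequences for the two signs sum to $-2t$, so at most one stabilizes. If one does, call $g$ *steady* and denote the limit by $\hat g(x)$.

Inputs are steady and equal their limits. The output has bounded error, so it is steady with $\sigma=1$. Moreover, $\hat f(x)-\bar x$ is the error of $f$ at $x+t\mathbf 1$ for large $t$. Thus $\hat f$ has spread at most $1+\varepsilon$.

Let $g$ be a steady gate with sign $\sigma$, and fix $x,y$. Choose $t$ so large that the convergent sequences at $x$, for $g$ and its operands, have stabilized. For every $t'$, nonexpansiveness gives

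$$[\sigma g(y+t'\mathbf 1)-t']-[\sigma g(x+t\mathbf 1)-t]\le\max_{a,\rho}\Big([\rho a(y+t'\mathbf 1)-t']-[\rho a(x+t\mathbf 1)-t]\Big),$$

where $a$ ranges over the operands and $\rho$ over $\{\pm1\}$.

Let $t'\to\infty$. The left side tends to $\hat g(y)-\hat g(x)$. A term on the right tends to $\hat a(y)-\hat a(x)$ if $a$ is steady with sign $\rho$, and to $-\infty$ otherwise. Hence $g$ has a steady operand, and

$$\hat g(y)-\hat g(x)\le\max_{a\text{ a steady operand}}\big(\hat a(y)-\hat a(x)\big).$$

Delete the nodes that are not steady, repeating an operand wherever only one remains. The integer-valued functions $\hat g$ on this graph satisfy (2), and there are at most $s$ gates. The proof of part (a) now applies. ∎

## B Circuits with Few Extra Gates

We prove the lower bound in Theorem 4.1(a), in the explicit form

$$\text{spread}\ \ge\ \tfrac12\log\frac n{3r+1}-2 .$$

The idea is that a circuit with few extra gates contains large subtrees whose errors cannot be observed from outside.

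We may assume that the spread is finite, so the weights are uniform. Delete all gates on which the output does not depend through any path. Since the bound decreases with $r$, we may assume that exactly $n-1+r$ gates remain.

Every node except the output has at least one outgoing wire. Counting wires shows that $\sum(\text{fan-out}-1)=r$ over these nodes. Call a node *shared* if its fan-out is at least 2. There are at most $r$ shared nodes, and at most $2r$ wires leave them.

Call a node *private* if no node strictly below it, toward the inputs, is shared. Every input is private. A *block* is the subcircuit below a private node that is not an operand of another private node. The blocks are trees, their leaves partition the inputs, and the rest of the circuit reads only their roots.

Let $\pi(g)$ be the probability of visiting $g$ on a walk that starts at the output and repeatedly follows a uniformly random operand wire. At each input, $\pi$ equals the weight $1/n$. An unshared node other than the output has half the $\pi$-value of the gate that reads it. It follows that all leaves of a block have the same depth, and that the root $u$ of a block of height $h$ has $\pi(u)=2^h/n$.

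**Lemma B.1 (Blocks of a Given Height).** *For each $h$, at most $3r+1$ blocks have height $h$.*

*Proof.* At most $r+1$ roots are shared or are the output. Any other root $u$ is read by a unique gate $g$, which is not private. The other operand of $g$ must then be shared or not private.

Descend from $g$ through that operand, continuing through non-private nodes until a shared node is reached. This gives a wire $\omega$ leaving a shared node, followed by a chain of gates $g_0,\dots,g_j=g$ in which $g_0,\dots,g_{j-1}$ are unshared.

The wire $\omega$ determines $g_0$, and each unshared gate determines the next. Also $2^j\pi(g_0)=\pi(g)=2^{h+1}/n$. So $\omega$ and $h$ determine $j$, then $g$, and then $u$. There are at most $2r$ choices of $\omega$. ∎

**Lemma B.2 (Hidden Error of a Block).** *A block of height $h$ has two assignments to its leaves, both giving its root the value 0, whose sums differ by $h2^{h-1}$.*

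*Proof.* Assign values from the root down. A gate of either type can produce the value $v$ from two operand sums that differ by 1. Take the larger sum at every gate in one assignment, and the smaller in the other.

The leaf sum is $\sum_g2^{\operatorname{height}(g)-1}(a+b-2g)$, where $a,b$ are the operands of $g$. Between the two assignments, each factor $a+b-2g$ differs by 1. Each of the $h$ levels therefore contributes $2^{h-1}$ to the difference. ∎

Let $h(i)$ be the height of the block containing a uniformly random input $i$. Applying Lemma B.2 in all blocks gives two inputs with the same output whose means differ by $\frac12\mathbb E\,h(i)$.

Put $\lambda=\log\frac n{3r+1}$. By Lemma B.1, $\Pr[h(i)=h]\le2^{h-\lambda}$. Therefore

$$\mathbb E\max\{\lambda-h(i),0\}\le\sum_{k\ge0}(k+1)2^{-k}=4 .$$

Thus $\mathbb E\,h(i)\ge\lambda-4$, which proves the bound. ∎

## C Analysis of Round-Up Circuits

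### C.1 Bias and Entropy

The entropy bound resembles that of Knuth & Yao (1976) for sampling with fair coins. What is specific to our setting is that a gate which mixes different weight vectors must often be odd. All probabilities in this subsection refer to $x$ uniform over a period of the circuit.

**Lemma C.1 (Mixing Forces Rounding).** *A gate with operands $a,b$ is odd with probability at least $\frac14\|w_a-w_b\|_1$.*

*Proof.* Let $J$ be the set of coordinates where $w_a$ exceeds $w_b$, and let $D=a-b$. The difference $D(x+\mathbf 1_J)-D(x)$ lies in $\{-1,0,1\}$. By periodicity, its expectation is

$$(w_a-w_b)\cdot\mathbf 1_J=\tfrac12\|w_a-w_b\|_1 .$$

It therefore equals 1 with at least this probability. In that case one of $D(x)$ and $D(x+\mathbf 1_J)$ is odd. These two events are equally likely, and $D$ has the parity of $a+b$. ∎

**Lemma C.2 (Lin, 1991).** *For probability vectors $p,q$,*

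$$H\big(\tfrac{p+q}2\big)-\tfrac12\big(H(p)+H(q)\big)\le\tfrac12\|p-q\|_1 .$$

*Proof.* Let $H_2$ be the binary entropy function. The left side equals $\sum_i\frac{p_i+q_i}2\big(1-H_2(\frac{p_i}{p_i+q_i})\big)$. By concavity, $1-H_2(t)\le|2t-1|$. ∎

*Proof of Theorem 4.4(a).* Inputs have zero bias and zero entropy. For a round-up gate, induction and the two lemmas give

$$\begin{aligned}\operatorname{bias}(g)&=\tfrac12\big(\operatorname{bias}(a)+\operatorname{bias}(b)\big)+\tfrac12\Pr[g\text{ is odd}]\\&\ge\tfrac18\big(H(w_a)+H(w_b)\big)+\tfrac18\|w_a-w_b\|_1\ \ge\ \tfrac14H(w_g).\end{aligned}$$

In a balanced tree, adding 1 to all inputs below one operand flips the parity of the operand sum. Each gate is thus odd with probability $\frac12$, and the bias is $\frac14\log n$. ∎

A round-up circuit with finite spread has uniform weights and has error 0 at $x=0$. Its spread is at least its bias, which proves the lower bound in Theorem 4.4(b).

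### C.2 Halving the Worst-Case Error

On a fixed input, a randomly permuted tree rarely has an error much above $\frac14\log n$. We combine many such trees so that the exceptions have little effect. Let $\ell$ be a large integer, and put $q=2^\ell$ and $B=\ell/4+3\log\ell$.

**Lemma C.3 (Most Trees Are Good).** *There is a list of $2^{\ell^2}$ balanced round-up trees on $q$ inputs, each with its own ordering of the leaves, such that on every input fewer than $q$ of them have error greater than $B$.*

*Proof.* Fix the input and order the leaves uniformly at random. Consider a level at which $N$ values are paired. Permuting the subtrees that produce these values preserves the distribution of the ordering. So, given that $k$ of the values are odd, their positions form a uniformly random $k$-subset.

This is the distribution of $N$ independent $\operatorname{Bernoulli}(k/N)$ bits conditioned on having sum $k$, an event of probability at least $1/(N+1)$. Without the conditioning, the $N/2$ pairs have odd sums independently, each with probability at most $\frac12$. By Hoeffding's inequality, the fraction of odd gates exceeds $\frac12+\frac1\ell$ with probability at most $(N+1)e^{-N/\ell^2}$.

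At most $5\log\ell$ levels have $N<\ell^5$, and each contributes at most $\frac12$ to the error. The error is thus at most $\ell/4+\frac12+\frac52\log\ell\le B$, except with probability

$$\delta\le\ell(q+1)e^{-\ell^3}<2^{-\ell^2-\ell}.$$

Now choose $2^{\ell^2}$ orderings independently. On a fixed input, at least $q$ of the trees fail with probability at most $(2^{\ell^2}\delta)^q<q^{-q}$. The errors depend only on the input modulo $q$, so a union bound over the $q^q$ residue vectors completes the proof. ∎

**Lemma C.4 (Large Values Need Many Positive Leaves).** *In a balanced round-up tree whose leaves are integers at most $\ell$, a node of height at least $2\ell j$ and value at least $j+1$ has at least $\ell^j$ positive leaves below it.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, walk down $2\ell$ steps, always to an operand of larger or equal value. The values along the walk never decrease and stay in $[1,\ell]$. At least $\ell$ steps therefore leave the value unchanged.

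At such a step, the other operand is smaller by at most 1, so its value is at least $j$. These operands are the roots of $\ell$ disjoint subtrees of height at least $2\ell(j-1)$. Apply induction to each. ∎

*Proof of the upper bound in Theorem 4.4(b).* Feed the outputs of the trees from Lemma C.3 into a balanced round-up tree of height $\ell^2$. Call the resulting circuit a *unit*. It has $q$ inputs and fewer than $q2^{\ell^2}$ gates.

To bound its error, subtract $\lfloor\bar x+B\rfloor$ from every value in the top tree. The leaves of that tree are then at most $\ell$, and fewer than $q$ are positive. Let $j=\lceil\ell/\log\ell\rceil$, so that $\ell^j\ge q$ and $2\ell j\le\ell^2$. By Lemma C.4, the root is at most $j$. The error of a unit therefore lies in $[0,B+j]$, and $B+j=\ell/4+O(\ell/\log\ell)$.

For $n$ inputs, take $\ell=\lfloor(\log n)^{1/3}\rfloor$. Choose $t\in[2\ell^2,2\ell^2+\ell)$ such that $\ell$ divides $\log n-t$. Apply $t$ levels of an ordinary tree, and reduce the remaining $n/2^t$ values with a $q$-ary tree of units.

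The size is at most $n+2n\,2^{\ell^2-t}=(1+o(1))n$. Each layer of units raises the mean of the current values by at most $B+j$. The total error is thus nonnegative and at most

$$\frac t2+\frac{\log n}{\ell}\,(B+j)=\frac14\log n+O\!\left(\frac{\log n}{\log\log n}\right).$$

∎
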